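# How many outliers can slice weighting withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice weighted average regression fits least squares within slices of the response, and guards against outliers by down-weighting slices. We find the limit of this strategy in the normal linear model when an adversary replaces $m$ of the $n$ observations. The slices may be any intervals chosen from the responses. The weights may be any functions of the responses and of the centred predictors in slices with nonzero slope. This includes the published influence weights, computed with the slices held fixed. With $p$ well-conditioned predictors and a fixed coefficient of determination, the minimax value of one minus the squared correlation has order $\min\{1,m^2(m+p)/n\}$. For fixed $p$, therefore, only $o(n^{1/3})$ outliers can be tolerated. When $p$ is fixed, $m\to\infty$ and $m^3/n\to0$, we obtain the exact constant. It is approached with about $1.39m$ slices, placed according to the cube root of the response density. When $n=o(p^2)$, the threshold is $\sqrt{n/p}$ and holds without any condition on the weights.

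**Keywords:** Dimension reduction, adversarial contamination, minimax lower bound, least squares, slicing.

## 1 Introduction

Many regressions of a response $Y$ on a predictor $X\in\mathbb R^p$ are well described by the single-index model
$$Y=f(\beta^\top X,\varepsilon),\tag{1}$$
where the link $f$ is unknown and $\varepsilon$ is independent of $X$. The direction of $\beta$ can often be estimated without estimating $f$. Ordinary least squares (OLS; Li and Duan, 1989) and sliced inverse regression (SIR; Li, 1991) are the standard methods, and both are sensitive to outliers (for SIR, see Gather et al., 2002; Prendergast, 2005).

The two methods can be combined by fitting OLS within slices of the response. Kereta and Klock (2021) and Klock et al. (2021) proved finite-sample bounds for such estimators with clean data. Masioti et al. (2022) studied the combination under the name slice weighted average regression (SWAR) and used it to gain robustness. They derived its influence functions and gave small weights to slices containing influential observations. These weights performed very well in a simulation where the outlying responses occupied one part of the range. To our knowledge, it is not known how much contamination any system of slice weights can handle.

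We answer this question for the normal linear model, allowing any slicing based on the responses and a large class of weights (Condition 1). An adversary can remove one slice with each outlier, so the slices must be numerous. But a thin slice has little variation in the response, and its slope is imprecise. Together these effects make consistent estimation possible exactly when the number of outliers satisfies
$$m=o\big(\min\{n^{1/3},\sqrt{n/p}\}\big).$$
We determine the minimax rate for all $n$, $p$ and $m$, and the minimax constant when $p$ is fixed and $1\ll m\ll n^{1/3}$.

Several ingredients are borrowed. Protecting an estimator by splitting the data into blocks is the median-of-means idea; de Juan and Mazuelas (2025) give lower bounds for it under adversarial contamination. Our blocks are defined by the response, which changes the rate. The cube-root density comes from scalar quantization (Panter and Dite, 1951), and making two contaminated models indistinguishable goes back to Huber (1964). Our optimal weights use a distance comparison for selectively missing data, as in Ma et al. (2024), and the centre of a ball enclosing all plausible means, as in Diakonikolas et al. (2018).

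Section 2 defines the procedures and the model. The main results are stated in Section 3, and weights attaining the bounds are constructed in Section 4. Section 5 treats the published within-slice weights and unknown links, and Section 6 is a discussion. The longer proofs are in the Appendix.

## 2 Slice weighting under contamination

### 2.1 Slice weighted average regression

Let $(y_i,x_i)$, $i=1,\dots,n$, be the data. For a slice with $n_h$ observations and means $\bar y_h,\bar x_h$, put
$$t_h^2=\sum(y_i-\bar y_h)^2,\qquad s_h=\sum(y_i-\bar y_h)x_i,\qquad W_h=\sum(x_i-\bar x_h)(x_i-\bar x_h)^\top,$$
with sums taken over the slice. A *slice weighting procedure* has the following form.

**Step 1.** Using only the responses, choose disjoint intervals $S_1,\dots,S_H$, each containing more than $p$ responses. Their number and sizes are otherwise unrestricted.

**Step 2.** Compute the OLS slopes $\hat b_h=W_h^{-1}s_h$, using the Moore–Penrose inverse if necessary.

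**Step 3.** Choose finite weights $w_h\ge0$ and return a leading eigenvector $\hat\gamma$ of $\hat R=\sum_hw_h\hat b_h\hat b_h^\top$. Ties are broken by a fixed rule applied to the leading eigenspace.

If many noisy slopes are available, any estimator can be imitated by putting all the weight on the slope closest to it. We exclude this with the following condition.

**Condition 1.** Up to a common positive factor, the weights of the slices with $\hat b_h\ne0$ are functions of the responses and of the centred predictors $x_i-\bar x_h$ in the slices with $\hat b_h\neq0$.

In words, the weights do not use the slice means of the predictors, and a slice that contributes nothing to $\hat R$ is not consulted about the others.

**Remark 1.** Condition 1 allows $w_h$ to depend arbitrarily on all the responses, all the slopes, and the residuals, leverages and deletion diagnostics of slice $h$. It holds for the three methods of Masioti et al. (2022): SWAR, where $w_h=n_h/n$; SWAR$_W$, which uses the mean influence on the slice's own fit; and SWAR$_T$, which uses the mean influence on the overall estimate. For SWAR$_T$, we take a deletion to leave the other observations in their slices. A zero slope, for which the published influence weights are undefined, is taken to contribute nothing.

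### 2.2 Model, contamination and loss

We write the normal linear model in its inverse form,
$$Y\sim N(0,1),\qquad X\mid Y\sim N_p(\mu+\alpha Y,\Delta).\tag{2}$$
This is (1) with a linear link and $\beta\propto\Delta^{-1}\alpha$. The coefficient of determination $\rho^2$ satisfies
$$a^2:=\alpha^\top\Delta^{-1}\alpha=\rho^2/(1-\rho^2).$$
Fix $\rho\in(0,1)$ and $\Lambda\ge1$. Let $\mathcal M$ contain the models (2) that have this $\rho$ and in which the eigenvalues of $\Delta$ lie in $[1/\Lambda,\Lambda]$. Taking the law of $Y$ as known strengthens the lower bounds. In the upper bounds it is used to place the slices.

A *contamination* is a possibly randomized map that inspects an independent sample of size $n$ and replaces at most $m$ of its pairs. It may depend on the model and the procedure. Following Masioti et al. (2022), we measure accuracy by correlation:
$$L=1-\operatorname{cor}^2(\beta^\top X,\hat\gamma^\top X),$$
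where $X$ is a new clean predictor. If $\psi\in[0,\pi/2]$ is the angle between the lines spanned by $\Delta^{1/2}\hat\gamma$ and $\Delta^{-1/2}\alpha$, direct calculation gives
$$L=\frac{\sin^2\psi}{1+a^2\cos^2\psi},\qquad\text{so that}\qquad(1-\rho^2)\sin^2\psi\le L\le\sin^2\psi.\tag{3}$$

The *minimax loss* $\mathcal L(n,p,m)$ is the infimum of those $l$ for which some procedure satisfying Condition 1 has $P(L>l)\le1/4$ under every model in $\mathcal M$ and every contamination. The procedure may depend on $n,p,m,\rho$ and $\Lambda$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $G(x)=2\Phi(x)-1$.

## 3 Limits of slice weighting

The lower bounds rest on two facts. The first is that one outlier can *erase* a slice.

**Lemma 1.** *The slope of any slice can be made zero by changing one predictor vector and no response.*

*Proof.* If $t_h=0$, the slope is already zero. Otherwise take $i$ in the slice with $y_i\ne\bar y_h$, and replace $x_i$ by $x_i-s_h/(y_i-\bar y_h)$. The new value of $s_h$ is zero. ∎

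Erasure leaves the slicing unchanged, since Step 1 uses only the responses. The second fact limits the information that many slices can hold at once. In (2), $t_h^2$ is the precision with which the centred data of slice $h$ estimate $\alpha$. Let $M_n=\sum_{i=1}^n(1+y_i^2)^2$, so that $EM_n=6n$.

**Lemma 2.** *For every slicing, $\sum_ht_h^{2/3}\le(\pi^2M_n)^{1/3}$. The same sum over slices whose responses lie in $(B,\infty)$ or in $(-\infty,-B)$, where $B>0$, is at most $(4M_n/B^2)^{1/3}$. If $t_{(1)}\ge t_{(2)}\ge\cdots$ are the ordered values, then*
$$\sum_{k>m}t_{(k)}^2\le\frac{\pi^2M_n}{2m^2}.\tag{4}$$

The proof is in Appendix A.

### 3.1 The minimax rate

**Theorem 1.** *There are constants $c,C>0$, depending only on $\rho$ and $\Lambda$, such that for all $p\ge2$ and $1\le m\le n$,*
$$c\min\Big\{1,\frac{m^2(m+p)}n\Big\}\le\mathcal L(n,p,m)\le C\min\Big\{1,\frac{m^2(m+p)}n\Big\}.$$
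*Procedures satisfying Condition 1 can achieve $L\to0$ in probability, uniformly over $\mathcal M$ and over contaminations, if and only if $m^2(m+p)/n\to0$.*

The lower bound is proved in Appendix B.2 and the upper bound in Appendix C.2. The lower bound uses only models with $\mu=0$ and $\Delta=I$, and outliers with correct responses.

For fixed $p$, the root-$n$ rate survives only when $m$ is bounded. A fixed fraction of outliers, however small, rules out uniform consistency.

### 3.2 The exact constant

Let $x_*\approx1.083$ minimize $x^2/G(x)^3$ over $x>0$. Then $G(x_*)\approx0.721$. Define
$$\kappa=\frac2{\sqrt3\,\pi}\,\frac{x_*^2}{G(x_*)^3}\approx1.149.$$

**Theorem 2.** *Let $p\ge2$ be fixed, $m\to\infty$ and $m^3/n\to0$. Then*
$$\mathcal L(n,p,m)=\{\kappa+o(1)\}\,\frac{(1-\rho^2)^2}{\rho^2}\,\frac{m^3}n.$$

The two halves of the proof are in Appendices B.3 and C.3.

**Remark 2.** The constant depends on neither $p$ nor $\Lambda$. It is approached with $m/G(x_*)\approx1.39m$ slices that have equal probability under a truncated $N(0,3)$ law, whose density is proportional to $\phi^{1/3}$. This slicing leaves the adversary able to erase about 72% of the slices, so it gives up the usual requirement of a clean majority.

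### 3.3 Unrestricted weights

With many predictors, Condition 1 can be dropped. The next result applies even to weights chosen with knowledge of $\beta$.

**Theorem 3.** *Let $p\to\infty$, $n=o(p^2)$ and $m^2p/n\to\infty$. For any models in $\mathcal M$ and any slicing in Step 1, erase the $m$ slices with the largest $t_h$, or all slices if $H\le m$. Then*
$$\sup_{0\ne v\in\operatorname{span}(\hat b_1,\dots,\hat b_H)}\operatorname{cor}^2(\beta^\top X,v^\top X)\to0\quad\text{in probability},$$
*where an empty supremum is zero.*

The proof is in Appendix B.4. The threshold is sharp: if $n=o(p^2)$ and $m^2p/n\to0$, then $m\le p$ eventually, and Theorem 1 gives consistency.

## 4 Weights that attain the bounds

Define
$$\hat\alpha_h=s_h/t_h^2,\qquad V_h=W_h-s_hs_h^\top/t_h^2.$$
These are the slope and the residual scatter matrix from regressing $x$ on $y$ within slice $h$. Let $\hat\sigma_h^2$ be the mean squared residual from regressing $y$ on $x$ there. When $V_h$ is nonsingular, the Sherman–Morrison formula gives
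$$d_h:=\hat b_h/\hat\sigma_h^2=(V_h/n_h)^{-1}\hat\alpha_h.\tag{5}$$

### 4.1 Leverage weights

Put $\tau=p+\log n$. We *keep* slice $h$ if $\hat b_h\ne0$, $V_h$ is nonsingular, and all its observations satisfy
$$(x_i-\bar x_h)^\top W_h^{-1}(x_i-\bar x_h)\le C_1\tau/n_h.\tag{6}$$
Here $C_1$ is a sufficiently large constant, fixed in Appendix C.1. Let $\mathcal K$ be the set of kept slices.

To attain the rate in Theorem 1, divide $[-1,1]$ into $2m$ equal intervals. Take $w_h=\hat\sigma_h^{-4}$ for $h\in\mathcal K$ and $w_h=0$ otherwise. Each weight depends only on its own slice.

### 4.2 Minimax weights

Let $\Gamma$ be the standard normal measure on $\mathbb R^p$. By a *polyhedron* we mean an intersection of at most $p+1$ closed half-spaces. Fix a large $B$ and a small $\eta>0$, and put $J_B=\int_{-B}^B\phi^{1/3}$.

**Step 1.** Divide $[-B,B]$ into $H=\lceil m/G(x_*)\rceil$ intervals on which $\phi^{1/3}$ has equal integrals. Put $t_*^2=nJ_B^3/(12H^3)$.

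**Step 2.** Find $\mathcal K$ as in Section 4.1. Let $\mathcal K'$ contain those $h\in\mathcal K$ for which $d_h$ makes an angle of at most $\pi/10$ with more than half of the vectors $d_k$, $k\in\mathcal K$.

**Step 3.** Let $\hat\Delta=V_h/n_h$ for the first $h\in\mathcal K'$. Let $Q$ put mass $1/H$ at $u_h=t_*\hat\Delta^{1/2}d_h$ for each $h\in\mathcal K'$, and define
$$\mathcal A=\{v:\ Q(P)\le\Gamma(P-v)+\eta\ \text{ for every polyhedron }P\}.\tag{7}$$

**Step 4.** Choose convex coefficients $\lambda_h$, $h\in\mathcal K'$, to minimize $\sup_{v\in\mathcal A}\|\sum\lambda_hu_h-v\|$. Put $\hat d=\sum\lambda_hd_h$.

**Step 5.** Take $w_h=\lambda_h/(\hat\sigma_h^4\,d_h^\top\hat d)$ for $h\in\mathcal K'$ and $w_h=0$ otherwise.

If a step cannot be carried out, all weights are set to zero. These weights satisfy Condition 1. Appendix C.3 shows that $\hat d$ is the leading eigenvector of $\hat R$, and that the constant in Theorem 2 is approached as $B\to\infty$ and $\eta\to0$.

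## 5 Some examples

### 5.1 Within-slice influence weights

For SWAR$_W$, the weight is $w_h=1/(\bar\delta_h\|\hat b_h\|^2)$. Here $\bar\delta_h$ is the slice average of $(n_h-1)^2(1-r_i^2)$, and $r_i$ is the correlation between the slice's reduced predictors before and after deleting observation $i$. These weights fall well short of the limit in Theorem 1. Two outliers can mask each other and attract all the weight.

**Proposition 1.** *Let $p\ge2$, and form the slices from the ordered responses with fixed counts, where $n_H\ge p+4$. Suppose that any $p+1$ predictor vectors are affinely independent, and that the SWAR$_W$ weights of the clean sample are finite. For any unit vector $u$, two observations can be replaced so that the SWAR$_W$ direction is arbitrarily close to $\pm u$.*

The proof is in Appendix D.

### 5.2 Unknown links

Our lower bounds apply to every class of single-index models that contains $\mathcal M$. For fixed $p$, the order $m^3/n$ remains attainable well beyond the linear model.

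**Proposition 2.** *Consider a fixed model (1) in which $X$ has a positive definite covariance matrix and $E(X\mid\beta^\top X)$ is linear. Suppose that, on a known bounded interval $S$ of positive length:*

1. *$Y$ has a density bounded away from zero and infinity;*
2. *$E(\beta^\top X\mid Y=y)$ has a continuous derivative bounded away from zero;*
3. *$E(\|X\|^4\mid Y=y)$ is bounded, and the eigenvalues of $\operatorname{Var}(X\mid Y=y)$ are bounded away from zero.*

*If $m\geq1$ and $m^3/n\to0$, some procedure satisfying Condition 1 has $L=O_P(m^3/n)$, uniformly over contaminations.*

The proof is in Appendix D.

**Remark 3.** In model (2) with fixed $p$, the same proof can be applied to blocks formed without reference to the data. It then gives $L=O_P(m/n)$ whenever $m=o(n)$. Forming the blocks by slicing the response thus costs a factor $m^2$ in the range $m=o(n^{1/3})$.

## 6 Discussion

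Down-weighting slices can work well when the outliers share a few slices. Against an adversary that inspects the sample, Theorems 1 and 2 give the best that it can do under Condition 1. The obstacle is that a single outlier costs a whole slice. In contrast, regression depth achieves squared error of order $p/n+\epsilon^2$ in the normal linear model under Huber's $\epsilon$-contamination, for $\epsilon$ below a fixed constant (Gao, 2020).

Our lower bounds do not cover robust fits within slices, which Masioti et al. (2022) mention as an option. Nor do they cover slicings chosen from the predictors, such as a choice of $H$ by minimum mean influence. The exact constant is proved only for the normal linear model with fixed $p$, and we make no computational claim for the weights in Section 4.2.

## Appendix A Proof of Lemma 2

Let $[u,v]$ be the convex hull of the responses in slice $h$, and let $y_0$ be its point nearest to zero. Put $\omega_h=\arctan v-\arctan u$. Between $y_0$ and a response $y_i$ of this slice, the derivative of $\arctan$ is at least $1/(1+y_i^2)$. Hence $|y_i-y_0|\le(1+y_i^2)\omega_h$, and
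$$t_h^2\le\sum(y_i-y_0)^2\le\omega_h^2\sum(1+y_i^2)^2,$$
with sums over the slice. By Hölder's inequality, any subfamily of slices satisfies
$$\sum_h t_h^{2/3}\le M_n^{1/3}\Big(\sum_h\omega_h\Big)^{2/3}.$$
The hulls are disjoint. So $\sum\omega_h$ is at most $\pi$ over all slices, and at most $2/B$ over the tail slices. Finally, $kt_{(k)}^{2/3}\le(\pi^2M_n)^{1/3}$ and $\sum_{k>m}k^{-3}\le1/(2m^2)$ give (4). ∎

## Appendix B Proofs of the lower bounds

The *canonical coordinates* are $\Delta^{-1/2}(x-\mu)$. In them we have $\mu=0$, $\Delta=I$ and $\|\alpha\|=a$, and slopes are multiplied by $\Delta^{1/2}$.

We use the following standard facts about a clean sample in these coordinates, conditionally on the responses. The slices are independent, and
$$z_h:=t_h(\hat\alpha_h-\alpha)\sim N_p(0,I).\tag{8}$$
The centred predictors of a slice equal $\hat\alpha_h(y_i-\bar y_h)$ plus residuals. These residuals are independent of $z_h$, and their law does not involve $\alpha$. Their scatter matrix $V_h$ is standard Wishart with $n_h-2$ degrees of freedom.

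We also use the bound of Davidson and Szarek (2001). For $k\ge l$, all singular values of a $k\times l$ standard normal matrix lie within $\sqrt l+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$.

### B.1 A coupling lemma

**Lemma 3.** *Fix a procedure satisfying Condition 1, and let $0<\delta\le a/\sqrt2$. Given the responses, let $Z$ be a sum of independent Bernoulli variables with means $G(\delta t_h)$. Then some model in $\mathcal M$ and some contamination satisfy*
$$P\{L\ge(1-\rho^2)\delta^2/a^2\}\ge\tfrac12P(Z\le m).$$

*Proof.* Take $\mu=0$, $\Delta=I$ and $\alpha_\pm=(\sqrt{a^2-\delta^2},\pm\delta,0,\dots,0)^\top$. By (8), the two conditional laws of $\hat\alpha_h$ are at total variation distance $G(\delta t_h)$.

Couple samples from the two models so that they have the same responses and residuals, and so that the two versions of $\hat\alpha_h$ are maximally coupled, independently across slices. The number of slices in which they differ has the law of $Z$.

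Given its own sample, each adversary draws the other sample from the conditional law under this coupling. If at most $m$ slices differ, it erases them by Lemma 1. Otherwise it does nothing.

On $\{Z\le m\}$, the two contaminated samples have the same responses, the same slices with nonzero slope, and the same centred predictors in those slices. By Condition 1 they give the same $\hat\gamma$. The lines spanned by $\alpha_\pm$ make an angle $2\arcsin(\delta/a)\le\pi/2$. So $\sin\psi\ge\delta/a$ for at least one of the two models, and (3) completes the proof. ∎

### B.2 The lower bound in Theorem 1

By Markov's inequality, $\pi^2M_n\le6000n$ with probability at least $0.99$.

First take $\delta^2=\min\{a^2/2,10^{-7}m^3/n\}$. Since $G(x)\le\min(1,x)\le x^{2/3}$, Lemma 2 shows that on this event
$$E(Z\mid y_1,\dots,y_n)\le(6000n\delta^2)^{1/3}\le0.09m.$$
Thus $P(Z\le m)\ge0.9$, and Lemma 3 gives $\mathcal L\ge c\min\{1,m^3/n\}$. This suffices when $p\le32$.

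Now let $p\ge33$ and $\delta^2=\min\{a^2/2,10^{-6}m^2p/n\}$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{(p-1)/8}$ vectors $\epsilon_j\in\{-1,1\}^{p-1}$ with pairwise Hamming distances at least $(p-1)/8$. Take $\mu=0$, $\Delta=I$ and
$$\alpha_j=\big(\sqrt{a^2-\delta^2},\ \delta\epsilon_j^\top/\sqrt{p-1}\big)^\top.$$
For $j\ne k$ we have $\delta^2/2\le\|\alpha_j-\alpha_k\|^2\le4\delta^2$ and $\alpha_j^\top\alpha_k\ge0$. The corresponding lines therefore make angles of at least $\delta/(\sqrt2a)$.

Erase the $m$ slices with the largest $t_h$, or all slices if $H\le m$. The output then depends only on the responses and the centred predictors of the remaining slices. Given responses in the event above, (8) and (4) bound the Kullback–Leibler divergence between any two models for these data by
$$2\delta^2\sum_{k>m}t_{(k)}^2\le0.006p.$$
By Fano's inequality, the conditional probability that $\psi\ge\delta/(2\sqrt2a)$, averaged over $j$, is at least
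$$1-\frac{0.006p+\log2}{(p-1)(\log2)/8}\ge\frac12.$$
For some $j$, the unconditional probability therefore exceeds $1/4$. By (3), $\mathcal L\ge c\min\{1,m^2p/n\}$. Combining the two bounds proves the lower bound, and with it the necessity of $m^2(m+p)/n\to0$. ∎

### B.3 The lower bound in Theorem 2

Put $c_*=G(x_*)/x_*^{2/3}$ and $J=\int\phi^{1/3}$. Then $G(x)\le c_*x^{2/3}$ for all $x\geq0$. Also $J^3=6\sqrt3\pi$, so $\kappa=12/(c_*J)^3$. Fix $\theta\in(0,1)$ and take $\delta^2=\theta\kappa m^3/n$, which tends to zero.

Let $F_n$ be the empirical distribution of the responses. Let $D_n=O_P(n^{-1/2})$ be its largest deviation from the normal law over intervals. For an interval $T$ with length $\ell$ and midpoint $y_T$, integration by parts gives
$$\Big|\int_T(y-y_T)^j\,d(F_n-\Phi)\Big|\le2D_n\ell^j,\qquad j=0,1,2.\tag{9}$$

Let $T_h$ be the convex hull of the responses in slice $h$, and let $\ell_h$ be its length. Fix $B,\eta>0$. We bound $\sum G(\delta t_h)$ over four groups of slices, uniformly over slicings.

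*(a) $T_h$ is disjoint from $[-B,B]$.* With probability tending to one, $M_n\le7n$. By Lemma 2, the contribution is then at most $(28n\delta^2/B^2)^{1/3}\le4B^{-2/3}m$.

*(b) $T_h$ contains $B$ or $-B$, or $T_h\subset[-B,B]$ and $\ell_h>\eta$.* There are at most $2+2B/\eta$ such slices, so they contribute $o(m)$.

*(c) $T_h\subset[-B,B]$ and $\ell_h\le n^{-2/5}$.* Here $t_h\le\ell_h\sqrt{n_h}$ and $n_h\le n(n^{-2/5}+D_n)$. Since $G(x)\le x$, the contribution is at most
$$2B\delta\sqrt{n(n^{-2/5}+D_n)}=O_P(m^{3/2}n^{-1/5})=o_P(m).$$

*(d) $T_h\subset[-B,B]$ and $n^{-2/5}<\ell_h\le\eta$.* By (9),
$$t_h^2\le n\ell_h^3\Big(\tfrac1{12}\max_{T_h}\phi+2D_nn^{2/5}\Big)\le\{1+o_P(1)\}\,e^{B\eta}\,\frac n{12}\Big(\int_{T_h}\phi^{1/3}\Big)^3.$$
The contribution is therefore at most
$$\{1+o_P(1)\}\,e^{B\eta/3}c_*J(n\delta^2/12)^{1/3}=\{1+o_P(1)\}\,e^{B\eta/3}\theta^{1/3}m.$$

Choose $B$ large and then $\eta$ small. For some $\theta'<1$, we obtain $\sum G(\delta t_h)\le\theta'm$ with probability tending to one. The conditional variance of $Z$ is at most its conditional mean, so $P(Z\le m)\to1$ by Chebyshev's inequality.

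Lemma 3 now gives $\mathcal L\ge\theta\kappa(1-\rho^2)m^3/(a^2n)$ for large $n$. Let $\theta\to1$. ∎

### B.4 Proof of Theorem 3

The span of the slopes is equivariant, so we work in canonical coordinates. Condition on the responses and put $e=\alpha/a$. Let $v_h$ be the unit slopes of the slices that were not erased. There are at most $n/p$ of them.

Write $g_h=s_h/t_h\sim N_p(t_h\alpha,I)$. Then $v_h\propto(V_h+g_hg_h^\top)^{-1}g_h$, where $V_h$ is orthogonally invariant and independent of $g_h$. Given $g_h$, the law of $v_h$ is therefore invariant under orthogonal maps that fix $g_h$. Hence
$$E(e^\top v_h)^2\le E\frac{(e^\top g_h)^2}{\|g_h\|^2}+\frac1{p-1}\le\frac{a^2t_h^2+2}{p-3}.$$
The last step uses $E(1/\chi^2_{p-1})=1/(p-3)$. By (4),
$$U:=\sum_h(e^\top v_h)^2=O_P\Big(\frac n{m^2p}+\frac n{p^2}\Big)=o_P(1).$$

The normalized projections of the $v_h$ on $e^\perp$ are independent and uniform on the unit sphere of $e^\perp$, again by invariance. Their number is $o(p)$. By the Davidson–Szarek bound, the matrix with these columns has smallest singular value $1-o_P(1)$.

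Consequently, every $v=\sum\lambda_hv_h$ satisfies
$$(e^\top v)^2\le U\|\lambda\|^2,\qquad\|v\|^2\ge\{1-o_P(1)\}(1-U)\|\lambda\|^2.$$
Thus $\cos\psi\to0$ uniformly over the span, and (3) gives the result. ∎

## Appendix C Proofs of the upper bounds

### C.1 The kept slices

Both slicings of Section 4 have $m<H\le2m$ fixed intervals in $[-B,B]$, with lengths of order $1/m$. For Section 4.1, take $B=1$. Constants below depend only on $\rho$, $\Lambda$ and $B$. Put
$$N=\frac nm,\qquad q=p+m,\qquad t^2=\frac n{m^3},\qquad\xi=\frac{m^2(m+p+\log^2n)}n.$$
We assume that $m^2(m+p)/n\le\epsilon_0$ for a small constant $\epsilon_0$. Then $\xi\le C\epsilon_0^{2/3}$ is also small, and $n$ is large.

Work in canonical coordinates, in which (6) is unchanged, and let $e_i=x_i-\alpha y_i$. Unprimed quantities refer to the clean sample and primed quantities to the contaminated one. Let $k_h$ count the removals from and additions to slice $h$, so that $\sum k_h\le2m$.

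There is an event $\mathcal E$, of probability at least $1-e^{-m}/4-C/n$, on which for all $h$
$$n_h\asymp N,\quad t_h\asymp t,\quad\max_i\|e_i\|^2\le C\tau,\quad\|V_h/n_h-I\|\le C\sqrt{q/N},\quad\|(z_1,\dots,z_H)\|\le C\sqrt q.\tag{10}$$
Matrix norms are spectral norms. The first two statements follow from Chernoff bounds for the counts in each quarter of each interval. The third is a chi-squared tail bound, and the last two follow from the Davidson–Szarek bound.

We include in $\mathcal E$ the almost sure event that every set of at least $p+2$ clean observations has a nonzero slope and a nonsingular residual scatter matrix.

**Lemma 4.** *On $\mathcal E$, for every contamination, at least $H-m$ slices are kept. Each kept slice satisfies $\|V_h'/n_h'-I\|\le C\sqrt\xi$ and*
$$t\,\|d_h'-\hat\alpha_h\|\le C\sqrt{q/m}\,\Big\{m^{-1/2}+\sqrt\xi\,\big(1+k_h/\sqrt m\big)\Big\}.\tag{11}$$

*Proof.* Adding or removing one point changes a centred sum of cross-products by at most the product of the diameters of the two variables. We use this fact repeatedly.

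*Slices with no additions are kept.* The clean predictors of a slice have diameter at most $C\sqrt\tau$. Since $W_h\succeq V_h$, such a slice has
$$W_h'\succeq(n_h/2-Cm\tau)I\succeq(n_h/4)I.$$
So (6) holds for a large enough constant $C_1$. We fix this constant and then reduce $\epsilon_0$ as needed. At most $m$ slices receive additions, which proves the first claim.

*Outliers in a kept slice are bounded.* Let $\lambda$ be the largest eigenvalue of $W_h'$, with unit eigenvector $u$. By (6), every observation in the slice satisfies
$$\|x_i-\bar x_h'\|^2\le C_1\tau\lambda/n_h'.\tag{12}$$
Let $A$ be the set of surviving clean points and $O$ the set of added points, so that $|O|\le m\le|A|$. With $W_A$ and $\bar x_A$ the scatter matrix and mean of $A$,
$$\lambda=u^\top W_Au+|A|\{u^\top(\bar x_A-\bar x_h')\}^2+\sum_{O}\{u^\top(x_i-\bar x_h')\}^2.$$
Now $|A|(\bar x_A-\bar x_h')=-\sum_O(x_i-\bar x_h')$ and $W_A\preceq W_h$. Hence (12) gives
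$$\lambda\le\|W_h\|+2mC_1\tau\lambda/n_h'\le\|W_h\|+\lambda/2.$$
Also $\|W_h\|\le\|V_h\|+\|t_h\alpha+z_h\|^2\le CN$. So $\lambda\le CN$, and by (12) every added point lies within $C\sqrt\tau$ of a clean one. Therefore $\|e_i\|\le C\sqrt\tau$ for the added points too.

*The slope changes little.* Write $k=k_h$. Let $\tilde s_h=\sum(y_i-\bar y_h)e_i=t_hz_h$, and let $\tilde W_h$ be the scatter matrix of the $e_i$. Then
$$\hat\alpha_h=\alpha+\tilde s_h/t_h^2,\qquad V_h=\tilde W_h-\tilde s_h\tilde s_h^\top/t_h^2,$$
and the same identities hold with primes. The diameter bounds give
$$|t_h'^2-t_h^2|\le Ck/m^2,\qquad\|\tilde s_h'-\tilde s_h\|\le Ck\sqrt\tau/m,\qquad\|\tilde W_h'-\tilde W_h\|\le Ck\tau.$$
In particular $t_h'\asymp t$ and $\|\tilde s_h'\|^2/t_h'^2\le C(q+k\tau)$. Since $mt=\sqrt N$ and $q\le N$, it follows that
$$t\|\hat\alpha_h'-\hat\alpha_h\|\le Ck\sqrt{\tau/N},\qquad\|V_h'/n_h'-I\|\le C\big(\sqrt{q/N}+k\tau/N\big)\le C\sqrt\xi.$$
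By (5) and the bound $t\|\hat\alpha_h\|\le C(t+\sqrt q)$,
$$t\|d_h'-\hat\alpha_h\|\le C\Big\{k\sqrt{\tau/N}+\big(\sqrt{q/N}+k\tau/N\big)(t+\sqrt q)\Big\}.$$
The terms without $k$ are $\sqrt q/m$ and $q/\sqrt N\le\sqrt{q\xi/m}$. The terms with $k$ equal $k/\sqrt m$ times
$$m\sqrt{\tau/n}+\tau/\sqrt n+\sqrt{q/m}\;m^2\tau/n\le C\sqrt{q\xi/m}.$$
This proves (11). ∎

### C.2 The upper bound in Theorem 1

If $m^2(m+p)/n>\epsilon_0$, the bound follows from $L\le1$. Otherwise $P(\mathcal E)\ge3/4$, and we use the weights of Section 4.1.

In canonical coordinates, the matrix with columns $d_h'$, $h\in\mathcal K$, has the form $\alpha\mathbf 1^\top+F$. Here $|\mathcal K|\ge m$. By (10), (11) and $\sum k_h^2\le4m^2$,
$$\|F\|\le\frac{\|(z_1,\dots,z_H)\|}{\min_h t_h}+\Big(\sum_{h\in\mathcal K}\|d_h'-\hat\alpha_h\|^2\Big)^{1/2}\le\frac{C\sqrt q}t.$$

In the original coordinates, $\hat R=DD^\top$ with $D=D_0+\Delta^{-1/2}F$. The matrix $D_0=\Delta^{-1/2}\alpha\mathbf 1^\top$ has rank one, column space $\operatorname{span}(\beta)$, and norm at least $c\sqrt m$. The second singular value of $D$ is thus at most $\|\Delta^{-1/2}F\|$, so
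$$\|(I-\hat\gamma\hat\gamma^\top)D_0\|\le2\|\Delta^{-1/2}F\|.$$
The sine of the Euclidean angle between $\hat\gamma$ and $\beta$ is therefore at most $C\sqrt{q/m}/t$, and $\sin\psi$ is at most $\Lambda$ times this. By (3),
$$L\le Cq/(mt^2)=Cm^2(m+p)/n.$$

If $m^2(m+p)/n\to0$, apply the procedure with an $m'\ge m$ such that $m'\to\infty$ and $m'^2(m'+p)/n\to0$. Then $P(\mathcal E)\to1$, which gives uniform consistency. ∎

### C.3 The upper bound in Theorem 2

We first bound the radius of the set (7). The decomposition into cones adapts an argument of Bezdek and Schneider (2010), in the form given by Akopyan and Karasev (2012, Section 6).

**Lemma 5.** *Let $Q$ be a finitely supported measure on $\mathbb R^p$ with total mass greater than $2\bar\Phi(x)+(p+1)\eta$, where $x>0$. Let $\mathcal D$ be the convex hull of its support. Then some point of $\mathcal D$ lies within distance $x$ of every point of the set $\mathcal A$ in (7).*

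*Proof.* Apply Helly's theorem to the intersections of $\mathcal D$ with the closed balls of radius $x$ centred in $\mathcal A$. It then suffices to treat at most $p+1$ distinct points $v_j\in\mathcal A$.

Translate so that the origin minimizes $\max_j\|z-v_j\|$ over $z\in\mathcal D$. Suppose that the minimum is $r>x$. Discard the $v_j$ with $\|v_j\|<r$, and put $\nu_j=-v_j/r$ for the others.

Every $z\in\mathcal D$ has $\max_j\nu_j^\top z\ge0$, since otherwise a small step towards $z$ would reduce the maximum distance. So $\mathcal D$ is covered by the polyhedra
$$P_j=\{z:\ \nu_j^\top z\ge0,\ \ \nu_j^\top z\ge\nu_i^\top z\text{ for all }i\ne j\}.$$
These overlap only in null sets.

Since $\nu_i^\top\nu_j\le1$, the set $P_j$ is closed under adding positive multiples of $\nu_j$. A line parallel to $\nu_j$ therefore either misses $P_j$ or meets it in a half-line $\{\nu_j^\top z\ge s\}$ with $s\ge0$. Log-concavity of $\bar\Phi$ gives $\bar\Phi(s+r)\le2\bar\Phi(r)\bar\Phi(s)$. Integrating over these lines,
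$$\Gamma(P_j-v_j)=\Gamma(P_j+r\nu_j)\le2\bar\Phi(r)\Gamma(P_j).$$
Hence $Q(\mathbb R^p)\le\sum_jQ(P_j)\le2\bar\Phi(r)+(p+1)\eta$, a contradiction. ∎

Now use the procedure of Section 4.2, with $B$ and $\eta$ fixed. We have $\xi\to0$, $q/m\to1$ and $P(\mathcal E)\to1$. All $o_P$ terms below are uniform over models, contaminations and the indicated slices. The vectors $\alpha$ and $d_h'$ are in canonical coordinates until the last step.

*The slices have equal precision.* Let $\ell_h$ and $y_h^0$ be the length and midpoint of $S_h$. Since $mD_n=o_P(1)$, (9) gives
$$n_h=\{1+o_P(1)\}n\phi(y^0_h)\ell_h,\qquad\sum(y_i-y^0_h)=o_P(n\ell_h^2),\qquad\sum(y_i-y^0_h)^2=\{1+o_P(1)\}n\phi(y^0_h)\ell_h^3/12.$$
By construction, $\phi(y^0_h)\ell_h^3=\{1+o(1)\}(J_B/H)^3$. Therefore $\max_h|t_*/t_h-1|=o_P(1)$.

*Almost all kept slices behave like clean ones.* Choose $r_n\to\infty$ so slowly that $r_n/t_*$, $r_n\sqrt\xi$ and $r_n\max_h|t_*/t_h-1|$ tend to zero in probability. Call a kept slice *regular* if $k_h\le\sqrt m$ and $\|z_h\|\le r_n$. Only $o_P(m)$ kept slices are not regular. For the regular slices, (8) and (11) give
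$$t_*(d_h'-\alpha)=z_h+o_P(1),\qquad d_h'=\alpha+o_P(1).$$
Since $|\mathcal K|\ge H-m\asymp m$, the regular slices form a majority of $\mathcal K$ with probability tending to one. They then all belong to $\mathcal K'$. Hence
$$Q(\mathbb R^p)\ge1-G(x_*)-o_P(1)=2\bar\Phi(x_*)-o_P(1).\tag{13}$$

*The truth belongs to $\mathcal A$.* Put $A=\hat\Delta^{1/2}\Delta^{-1/2}$. By Lemma 4 and the bounds on the spectrum of $\Delta$, $\|A-I\|\le C\sqrt\xi$. We have $u_h=t_*Ad_h'$. With $u_0=t_*A\alpha$, the regular slices satisfy
$$u_h-u_0=z_h+o_P(1).$$
Moving each face of a polyhedron outward by $\epsilon$ increases its normal measure by at most $(p+1)\epsilon$. Polyhedra also form a Vapnik–Chervonenkis class, so the empirical distribution of $z_1,\dots,z_H$ converges to $\Gamma$ uniformly over them. It follows that
$$\sup_P\{Q(P)-\Gamma(P-u_0)\}\le o_P(1).$$
Thus $u_0\in\mathcal A$ with probability tending to one.

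Define $x_\eta$ by $2\bar\Phi(x_\eta)=2\bar\Phi(x_*)-(p+2)\eta$. By (13) and Lemma 5, with probability tending to one $\|\sum\lambda_hu_h-u_0\|\le x_\eta$. The angle $\psi$ of $\hat d$ then satisfies
$$\sin\psi\le\{1+o_P(1)\}\,\frac{x_\eta}{at_*}.\tag{14}$$

*The procedure returns $\hat d$.* Return to the original coordinates and drop the primes. Any two vectors $d_h$ with $h\in\mathcal K'$ are within $\pi/10$ of a common vector, and so within $\pi/5$ of each other. By convexity, each is within $\pi/5$ of $\hat d$. The weights are therefore finite and nonnegative, and
$$\hat R=\sum_{h\in\mathcal K'}\frac{\lambda_hd_hd_h^\top}{d_h^\top\hat d},\qquad\hat R\hat d=\hat d,\qquad\operatorname{tr}\hat R\le\sum_{h\in\mathcal K'}\frac{\lambda_h\,d_h^\top\hat d}{\|\hat d\|^2\cos^2(\pi/5)}=\frac1{\cos^2(\pi/5)}<2.$$
So the eigenvalue one is simple and is the largest.

By (3) and (14),
$$L\le\{1+o_P(1)\}\,\frac{1-\rho^2}{a^2}\,\frac{12x_\eta^2}{J_B^3G(x_*)^3}\,\frac{m^3}n.$$
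As $\eta\to0$ and $B\to\infty$, the middle fraction tends to $\kappa$. ∎

## Appendix D Proofs for Section 5

*Proof of Proposition 1.* Remove the two observations with the largest responses, and let $W_0$ be the scatter matrix of the remaining predictors in the top slice. Put $v=W_0u$ and insert two copies of $(y,x)=(r^2,rv)$. For large $r$, the other slices are unchanged.

Consider the top slice, either complete or after one deletion. It contains one or two copies of the outlier, and its clean points have a nonsingular scatter matrix $W$. The Sherman–Morrison formula shows that its slope satisfies
$$\hat b/r\to W^{-1}v/(v^\top W^{-1}v)\qquad(r\to\infty).$$
Hence $x_i^\top\hat b/r^2$ tends to one at the outliers and to zero at the clean points.

This limit is the same before and after any deletion. It is nonconstant whether or not the deleted point is included in the correlation. So every $r_i\to1$ and $\bar\delta_H\to0$. After rescaling, $\hat R$ converges to the projection onto $W_0^{-1}v=u$. ∎

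*Proof of Proposition 2.* Divide $S$ into $10m$ equal intervals. Let
$$\Sigma_h=\operatorname{Var}(X\mid Y\in S_h),\qquad c_h=\operatorname{Cov}(X,Y\mid Y\in S_h).$$
Linearity of $E(X\mid\beta^\top X)$ implies $\Sigma_h^{-1}c_h\in\operatorname{span}(\beta)$ (Klock et al., 2021, Proposition 3, applied to the standardized predictor). The eigenvalues of $\Sigma_h$ are bounded away from zero and infinity. Moreover,
$$|\beta^\top c_h|=|\operatorname{Cov}\{E(\beta^\top X\mid Y),Y\mid Y\in S_h\}|\ge c\operatorname{Var}(Y\mid Y\in S_h)\ge c'/m^2.$$

With probability tending to one, all $n_h\asymp n/m$. Given these counts, the clean sample versions of $c_h$ and $\Sigma_h$ have mean squared errors at most $C/(m^2n_h)$ and $C/n_h$, respectively. So for every $\epsilon>0$ there is an $M$ with the following property for large $n$: each clean slope is within angle $r=M\sqrt{m^3/n}$ of $\operatorname{span}(\beta)$ with probability at least $1-\epsilon/10$.

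By Markov's inequality, with probability at least $1-\epsilon$ no more than $m$ clean slopes fail to be this accurate. Contamination changes at most $2m$ slices. At least $7m$ observed slopes are then accurate.

We now use the standard median-of-means selection (see Hsu and Sabato, 2016). For each nonzero slope, find the smallest ball around it, in the angle between lines, that contains more than $5m$ nonzero slopes. Give all the weight to a slope whose ball has the least radius. That radius is at most $2r$, and the ball contains an accurate slope. The selected slope is therefore within angle $3r$ of $\operatorname{span}(\beta)$. ∎
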